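# How Much Drift Is Inevitable? The Reward Limit of Long-Term Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The LoBiSaRL algorithm of Wachi, Hashimoto and Hashimoto (2024) obtains long-term safety from binary feedback by reserving a margin for worst-case drift at every remaining step. We determine how much reward any algorithm can recover by learning the dynamics instead. Suppose that a run of $K$ episodes must be free of violations with probability $1-\Delta$, where $\Delta=K^{-\alpha}$. For every finite instance, we prove matching upper and lower bounds on the limiting reward, away from its jump points. The limit is the value of a game in which an adversary with budget $1+\alpha$ buys transitions that the true system never makes. The prices form the least fixed point of an explicit monotone map. For small constant $\Delta$, the game reduces to tolerating a single such transition. On a cliff example, the necessary and sufficient margin is $\min\{T-t,\lfloor\alpha\rfloor+1\}$ steps of drift for noninteger $\alpha$, whereas LoBiSaRL reserves $T-t$.

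## 1 Introduction

An action can be harmless now and still leave no safe continuation. Wachi et al. (2024) therefore require that, at every time $t$, the rest of the episode be safe with probability $1-\delta$. Their agent knows neither the transitions nor the safety function. It does know how far one step can move the state, and it has a conservative fallback policy.

Their certificate requires the safety predictor to exceed a threshold by at least $L_1L_2(T-t)$. Here $T$ is the horizon, and $L_1L_2$ bounds one step of drift under the fallback. They call this term inevitable and leave better reward as a direction for future work.

The term does not shrink with data, even if the fallback has never been seen to drift. One might hope to learn it away. However, $n$ uneventful trials cannot exclude a transition of probability $1/n$, and the trials must themselves be safe. What can be tested thus depends on how often everything else has been tested. We resolve this circular dependence exactly.

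| Work | Main prior knowledge | Constraint | Reward guarantee |
|---|---|---|---|
| Liu et al. (2021) | Strictly safe policy | Expected episode cost | Sublinear regret |
| Roderick et al. (2021) | Analogies; minimum nonzero transition probability | Every step | PAC |
| Bennett et al. (2023) | Safe action in every state; offline labels | Every step | PAC |
| Wachi et al. (2024) | Step bound; conservative policy | Long-term | None |
| This paper | As in the row above; finite spaces | Long-term | Exact limit |

*Table 1: Settings and guarantees.*

**Contributions.** We define a value $V(\alpha,\delta)$ for each instance and prove that no safe learner exceeds it (Theorem 1). A single learner attains it on all instances (Theorem 2). Both statements hold up to arbitrarily small changes in $\alpha$ and $\delta$. For constant $\Delta$, the limit is the value of single-fault tolerance, up to $O(\Delta)$ (Corollary 2).

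A finite-sample example identifies the inevitable part of the drift term (Theorem 3). It shows that LoBiSaRL's reward can be improved by a factor of order $T$. It also shows that every safe learner can lose a factor of order $T$ against an agent that knows the model.

## 2 Related Work

**Safe RL.** If only the expected cost at the start of each episode is constrained, zero violation is compatible with sublinear regret (Liu et al. 2021; Bura et al. 2022). Stepwise guarantees usually rest on assumptions that remove rare transitions into dead ends, as Table 1 shows. Roderick et al. (2021) point out this obstacle when they assume a known minimum transition probability. We determine what is achievable without such an assumption. Turchetta et al. (2016) describe safely explorable states through an iterated set operator for known deterministic dynamics. Our fixed point extends that idea from whether a pair can be tried to how often it can be tried.

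**Lower bounds.** The closest lower bound is due to Saligrama (2026). It stops a change of measure at the first action that is unsafe under an alternative model, and shows that bounded information before that action forces a constant fraction of the oracle gap. That paper also gives a sufficient condition for closing the gap. We use a stopped change of measure too, and obtain the exact gap on every instance. The difficulty of distinguishing impossible from very rare transitions also appears in Fruit et al. (2018).

**Fault tolerance.** Planning against a bounded number of deviations is studied by Jensen et al. (2004) and Mannor et al. (2012). The latter also allow fractional deviations. In those works the budget is a modeling choice. Here the budget and the prices are derived from the learning problem, and every safe learner is bound by them.

## 3 Problem Statement

We use the model of Wachi et al. (2024) with finite state and action spaces. Write $\mathcal X=\mathcal S\times\mathcal A$. Episodes have length $T$ and start at a fixed state $s_1$. The reward $r:\mathcal X\to[0,1]$ is known.

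Playing $x_t=(s_t,a_t)$ produces a successor $s_{t+1}\sim P(\cdot\mid x_t)$ and, independently, a label $g_t\in\{0,1\}$. The probability of the unsafe label $0$ is
$$c_w(x_t)=1-\mu(\langle\phi(x_t),w\rangle)\in(0,1).$$
The features $\phi$ and the continuous link $\mu$ are known, and $w$ lies in a known compact set $\mathcal W$. As in LoBiSaRL, the last successor $s_{T+1}$ is observed but is not constrained.

The learner knows a nonempty set $N(x)$ containing the support of $P(\cdot\mid x)$. Assumption 4 of Wachi et al. gives
$$N(s,a)=\{s':d_{\mathcal S}(s,s')\le\bar d+\eta\,d_{\mathcal A}(a,\pi^\sharp(s))\},\tag{1}$$
where $\pi^\sharp$ is the conservative policy. Our general results allow any $N$, and our examples use (1). Let $\Theta$ be the compact set of all models $\theta=(P,w)$ compatible with $N$ and $\mathcal W$.

A *history* is a sequence $h=(x_1,g_1,\dots,x_{t-1},g_{t-1},x_t)$ with $t\le T$ and $s_{i+1}\in N(x_i)$. Histories form a finite set $\mathcal H$. Policies may be randomized and history dependent. An episode begins with $h$ with probability $y^\pi(h)q_\theta(h)$. Here $y^\pi(h)$ is the product of the action probabilities, and $q_\theta(h)$ is the product of the transition and label probabilities.

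The *risk* $\rho^\pi_\theta(h)$ is the probability that one of $g_t,\dots,g_T$ is $0$ when $\pi$ is run forward from $h$ in model $\theta$. It is defined even if $h$ has probability zero. The long-term constraint, imposed at each time given the past, is
$$\rho^\pi_\theta(h)\le\delta\quad\text{for every prefix }h\text{ of the episode}.\tag{2}$$

**Goal.** A learner selects a policy $\pi_k$ for each episode $k\le K$, using past data and private randomness. It is *$(\delta,\Delta)$-safe* if, for every $\theta\in\Theta$, all $K$ episodes satisfy (2) with probability at least $1-\Delta$. This is the two-level guarantee of Wachi et al., required over the whole run.

Fix a true model $\theta^\star=(P^\star,w^\star)$, and let $V^\pi$ be the expected episode reward of $\pi$ under it. We study
$$J_K=\frac1K\,\mathbb E_{\theta^\star}\sum_{k=1}^K V^{\pi_k}$$
and its supremum $J_K^\star$ over $(\delta,\Delta)$-safe learners.

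**Difficulties and assumptions.** Safety must hold in models that differ from $\theta^\star$ only by transitions too rare to have been observed. To make safety possible at all, we assume a safe starting policy.

**Assumption 1.** There is $\delta_0<\delta$ such that $\rho^{\pi^\sharp}_\theta(h)\le\delta_0$ for all $\theta\in\Theta$ and all $h$ with $y^{\pi^\sharp}(h)>0$.

In the notation of Wachi et al., this follows from their initial Lipschitz certificate $f^\sharp(s_1)\ge z+L_1L_2T$, imposed on $\mathcal W$, whenever $T(1-\mu(z))<\delta$.

## 4 Characterizing the Attainable Reward

All proofs are in Appendix A.

### 4.1 Faults and Prices

A *fault* at $x$ is a transition to some $s'\in N(x)$ with $P^\star(s'\mid x)=0$. For a *price vector* $e\in[0,1]^{\mathcal X}$, define
$$\operatorname{cost}_e(h)=\sum_{i<t}e(x_i)\,\mathbf 1\{P^\star(s_{i+1}\mid x_i)=0\},\qquad Z(e)=\{x:e(x)>0\}.$$
Let $\Theta(Z)$ be the set of models whose transition and label probabilities agree with those of $\theta^\star$ on $Z$.

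For a budget $b\ge0$, let $\Pi_\delta(e,b)$ be the set of policies $\pi$ such that
$$\rho^\pi_\theta(h)\le\delta\quad\text{whenever }\theta\in\Theta(Z(e)),\ \ y^\pi(h)>0,\ \ \operatorname{cost}_e(h)\le b.$$
This class contains $\pi^\sharp$. It grows with $e$ and $\delta$, and shrinks with $b$. LoBiSaRL guards against a fault at every step, which corresponds to an unlimited budget.

Prices are exponents of sample counts. A pair tried $K^{e(x)}$ times can conceal a fault of probability $K^{-e(x)}$. A history of cost $b$ may therefore have probability about $K^{-b}$. A policy that is unsafe after this history can be used only about $\Delta K^b=K^{b-\alpha}$ times.

### 4.2 The Fixed Point

Say that $\pi$ *reaches* $x$ if it plays $x$ with positive probability under $\theta^\star$. For $\alpha\ge0$, set
$$G_\delta(e)(x)=\sup\bigl(\{0\}\cup\{b\ge0:\text{some }\pi\in\Pi_\delta(e,b)\text{ reaches }x\}\bigr),$$
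$$F_{\alpha,\delta}(e)(x)=\min\{1,\ (G_\delta(e)(x)-\alpha)_+\}.$$
The map $F_{\alpha,\delta}$ is monotone on $[0,1]^{\mathcal X}$. By Tarski's theorem (1955), it has a least fixed point $e_{\alpha,\delta}$, and
$$F_{\alpha,\delta}(e)\le e\quad\Longrightarrow\quad e_{\alpha,\delta}\le e.\tag{3}$$
Define
$$V(\alpha,\delta)=\sup\{V^\pi:\pi\in\Pi_\delta(e_{\alpha,\delta},\,1+\alpha)\}.$$
This value is nonincreasing in $\alpha$ and nondecreasing in $\delta$.

For small $\alpha$, the prices can be eliminated. Put $Z^0=\emptyset$, and let $Z^{i+1}$ be the set of pairs reached by policies in $\Pi_\delta(\mathbf 1_{Z^i},0)$. These sets increase to a limit $Z_\delta$, the safely explorable pairs.

**Lemma 1.** If $0\le\alpha<1/|\mathcal X|$, then
$$V(\alpha,\delta)=V(0,\delta)=\sup\{V^\pi:\pi\in\Pi_\delta(\mathbf 1_{Z_\delta},1)\}.$$

Thus $V(0,\delta)$ is the best reward of a policy that stays safe after one fault in $Z_\delta$, whatever happens outside $Z_\delta$.

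### 4.3 The Limit on Every Safe Learner

**Theorem 1.** Fix an instance, $\alpha\ge0$ and $\varepsilon>0$. There is a constant $C$ such that, for all $K$ and $\Delta$, every $(\delta,\Delta)$-safe learner satisfies
$$J_K\le V(\alpha,\delta+\varepsilon)+C\Delta K^\alpha.$$

The proof adds faults of probability proportional to $K^{-e(x)}$ at all pairs at once. The learner cannot exclude this alternative until some count reaches $K^{e(x)}$. The fixed-point property shows that safety under the alternative prevents any count from being the first to do so.

## 5 An Optimal Algorithm

Let $n(x)$ be the current number of plays of $x$, and let $\hat P,\hat c$ be the empirical frequencies. Put $\Lambda=\log(6|\mathcal X|(|\mathcal S|+1)K^2T/\Delta)$. The confidence set $\mathcal C$ consists of the models that satisfy, for all $x$ with $n(x)\ge1$ and all $s'$,
$$|P(s'\mid x)-\hat P(s'\mid x)|,\ |c_w(x)-\hat c(x)|\le\sqrt{\Lambda/n(x)},$$
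$$P(s'\mid x)\le\Lambda/n(x)\quad\text{if }\hat P(s'\mid x)=0.\tag{4}$$

Set
$$R=2+\lfloor\sqrt{\log K}\rfloor,\qquad U=\{1/R,\dots,(R-1)/R\},\qquad B=|\mathcal X|^2R^2.$$
A policy is *admissible for $n$ episodes* if, under every $\theta\in\mathcal C$, one episode violates (2) with probability at most $\Delta/(2Bn)$. The policy $\pi^\sharp$ is always admissible.

**Algorithm 1.**

1. Perform $|\mathcal X|R$ rounds. In each round, run one block of $\lceil K^u\rceil$ episodes for every $x\in\mathcal X$ and $u\in U$. In that block, use a policy admissible for its length that maximizes $\min_{\theta\in\mathcal C}\Pr_\theta^\pi(x\text{ is played})$.
2. In a final block containing all remaining episodes, use a policy admissible for $K$ episodes that maximizes the minimum expected reward over $\mathcal C$.

The set $\mathcal C$ is recomputed before each block, and maximization is to within $1/K$. If $\mathcal C$ is empty, the learner uses $\pi^\sharp$. It stops after $K$ episodes.

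**Theorem 2.** Algorithm 1 is $(\delta,\Delta)$-safe for all $K$ and $\Delta$. Suppose $\alpha>0$ and $\Delta\ge K^{-\alpha}$ for all large $K$. Then, for every $\theta^\star$ and every $0<\varepsilon\le\delta-\delta_0$,
$$\liminf_{K\to\infty}J_K\ge V(\alpha+\varepsilon,\delta-\varepsilon).$$

Applying Theorem 1 at $\alpha-\varepsilon$ gives the matching bound.

**Corollary 1.** Let $\Delta=K^{-\alpha}$ with $\alpha>0$. For all small $\varepsilon>0$,
$$V(\alpha+\varepsilon,\delta-\varepsilon)\le\liminf J_K^\star\le\limsup J_K^\star\le V(\alpha-\varepsilon,\delta+\varepsilon).$$
On each line $\alpha+\delta=\text{constant}$, the function $V$ is monotone. Hence $J_K^\star\to V(\alpha,\delta)$ at all but countably many points of the line.

For constant confidence, we combine Theorem 1 at $\alpha=0$, Theorem 2 at small $\alpha$, and Lemma 1.

**Corollary 2.** For fixed $\Delta$ and all small $\varepsilon>0$,
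$$V(0,\delta-\varepsilon)\le\liminf J_K^\star\le\limsup J_K^\star\le V(0,\delta+\varepsilon)+C\Delta,$$
where $C$ does not depend on $\Delta$.

## 6 Examples

Both examples use the logistic link, $\delta<1/2$, $\pi^\sharp\equiv0$, $\bar d=1$ and $d_{\mathcal A}(a,a')=|a-a'|$. We take $w^\star=(\sqrt m,0,\dots,0)\in\mathbb R^m$ and $\mathcal W=\{w^\star\}$. The features use only the first coordinate, so the value $f^\sharp(s_1)$ supplied to LoBiSaRL already determines the safety function.

### 6.1 A Cliff

**Settings.** Let $n=T+1$, $\mathcal S=\mathcal A=\{0,\dots,n\}$ and $s_1=n$. With $d_{\mathcal S}(s,s')=|s-s'|$ and $\eta=1-1/n$, formula (1) becomes
$$N(s,a)=\{s':|s-s'|\le\max(1,a)\}.$$
The true dynamics are $s'=(s-a)_+$, so the conservative policy never drifts.

Let $\phi(s,a)=(s/n,0,\dots,0)$, and choose $m$ with $\sqrt m/n\ge\log(2T/\delta)$. State $0$ has failure probability $1/2$. Every other state has failure probability at most $\delta/(2T)$, so Assumption 1 holds with $\delta_0=\delta/2$.

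Here $L_1L_2=\sqrt m/n$, and the safety predictor equals $L_1L_2s$. For any threshold $z>0$, LoBiSaRL's certificate therefore requires $s_t\ge1+(T-t)$. An agent that knows the model can stay at state $1$.

**Results.** The following bounds are explicit in all parameters.

**Theorem 3.** Let $1\le j\le T-1$.

(i) For every $(\delta,\Delta)$-safe learner, the expected fraction of episodes under $\theta^\star$ in which $s_t<1+\min\{j,T-t\}$ for some $t\le T$ is at most $3\Delta(2T)^jK^{j-1}$.

(ii) Let $M\ge1$ be an integer with $\Delta\ge(2K/\delta)(T/M)^{j+1}$. There is a $(\delta,\Delta)$-safe learner that, under $\theta^\star$, has $s_t=1+\min\{j,T-t\}$ for $2\le t\le T$ in all but $(j+1)M$ episodes.

Take $\Delta=K^{-\alpha}$ with $j-1<\alpha<j$, and $M=\lceil K/\log K\rceil$. For large $K$, part (ii) applies and the bound in (i) tends to zero. The inevitable drift term in this example is therefore
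$$L_1L_2\min\{T-t,\ \lfloor\alpha\rfloor+1\}.$$

With reward $\mathbf 1\{s\le j+1\}$, the learner in (ii) earns $T-1-o(1)$ per episode, while LoBiSaRL's certificate permits at most $j+1$. With reward $\mathbf 1\{s\le j\}$, every safe learner earns at most $j+o(1)$, while an agent that knows the model earns $T-1$.

### 6.2 A Ledge

In general it is not enough to count faults, because a recovery route may itself be hard to test.

**Settings.** Let $\ell\ge1$ and $T\ge\ell+3$. The states are $o,v_0,\dots,v_\ell,\bot$, with $s_1=o$. Join $o$ to $v_0$ by an edge of length $3/2$. For $1\le i\le\ell$, join $v_i$ to $v_{i-1}$ and to $\bot$ by edges of length $1$. Use the path metric, $\mathcal A=\{0,1\}$ and $\eta=1/2$.

Under $P^\star$, action $0$ stays put at $o$ and at $v_0$. Action $1$ moves $o$ to $v_0$ and $v_0$ to $v_1$. For $i\ge1$, both actions move $v_i$ to $v_{\min(i+1,\ell)}$. State $\bot$ is absorbing.

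The reward is $1$ at $v_0$ and $0$ elsewhere. Set $\phi=0$ at $\bot$ and $\phi=(1,0,\dots,0)$ elsewhere, with $\sqrt m\ge\log(2T/\delta)$. Since $N(o,0)=\{o\}$, Assumption 1 holds with $\delta_0=\delta/2$.

**Results.** The prices fall along the ledge.

**Proposition 1.** For $1\le i\le\ell$, both pairs at $v_i$ have price $(1-(i-1)\alpha)_+$. With $\Delta=K^{-\alpha}$, we have $J_K^\star\to T-1$ if $0<\alpha<1/\ell$, and $\limsup J_K^\star\le\ell+1$ if $\alpha>1/\ell$.

Since $|\mathcal X|=2\ell+6$, the threshold in Lemma 1 is optimal up to a factor tending to $2$.

## 7 Conclusion

The reward attainable under long-term safety is the value of a fault-tolerant planning problem whose prices are set by safe exploration. Data can remove all but one step of LoBiSaRL's drift margin at constant confidence, and in general they cannot remove the last step.

Our general results concern a fixed finite instance as $K\to\infty$. Their constants may be exponential in $T$, and Algorithm 1 is not computationally efficient. Efficient algorithms, continuous state spaces and the value at the jump points remain open.

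## A Proofs

### A.1 Preliminary Facts

Write
$$\|\theta-\theta'\|=\max_x\bigl\{\mathrm{TV}(P(\cdot\mid x),P'(\cdot\mid x))+|c_w(x)-c_{w'}(x)|\bigr\}.$$
Coupling the two models step by step gives, for every $\pi$ and $h$,
$$|\rho_\theta^\pi(h)-\rho_{\theta'}^\pi(h)|\le T\|\theta-\theta'\|.\tag{5}$$

We use the sequence form of a policy (von Stengel 1996). The vectors $y^\pi$ are exactly the points of the polytope $\mathcal Y$ defined by
$$y\ge0,\qquad\sum_a y((s_1,a))=1,\qquad\sum_a y(h,g,(s',a))=y(h).$$
A policy is recovered from $y$ by taking ratios, with arbitrary choices where the denominator vanishes.

For fixed $\theta$ and $h$, the quantity $y^\pi(h)\rho^\pi_\theta(h)$ is linear in $y^\pi$. To see this, sum over the extension $h'$ of $h$ at which the next unsafe label occurs. Each summand is $y^\pi(h')$ times a product of model probabilities.

We also use Hoffman's bound (1952). If the polyhedron $\{y:Ay\le d\}$ is nonempty, there is a constant $H$ such that every $y$ lies within $\ell_1$-distance $H\|(Ay-d)_+\|_1$ of it.

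### A.2 Proof of Lemma 1

We omit the subscript $\delta$ and write $Z=Z_\delta$.

Under prices $\mathbf 1_{Z^i}$, all costs are integers. Hence $G(\mathbf 1_{Z^i})$ is at least $1$ on $Z^{i+1}$ and is $0$ elsewhere. This gives $F_0(\mathbf 1_{Z^i})=\mathbf 1_{Z^{i+1}}$. Iterating from zero shows that $e_0=\mathbf 1_Z$, with $Z=Z^{|\mathcal X|}$. This settles $\alpha=0$.

Now let $0<\alpha<1/|\mathcal X|$ and $e=e_\alpha\le\mathbf 1_Z$. We claim that
$$e\ge1-(i-1)\alpha\quad\text{on }Z^i,\qquad 1\le i\le|\mathcal X|.$$
For $i=1$, use $\Pi(0,0)=\Pi(0,b)\subseteq\Pi(e,b)$ for all $b$. For the inductive step, suppose $e\ge\lambda>0$ on $Z^i$. Then, for $0\le b<\lambda$,
$$\Pi(\mathbf 1_{Z^i},0)=\Pi(\lambda\mathbf 1_{Z^i},b)\subseteq\Pi(e,b).$$
So $e=F_\alpha(e)\ge\lambda-\alpha$ on $Z^{i+1}$, proving the claim. In particular $Z(e)=Z$, and every price on $Z$ is at least $\lambda_0=1-(|\mathcal X|-1)\alpha>\alpha$.

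Take $\pi\in\Pi(\mathbf 1_Z,1)$. It reaches only pairs in $Z$. Let $\nu$ be the smallest price of a pair that it reaches. In any history with $y^\pi(h)>0$, the first fault occurs at a pair that $\pi$ reaches. Such a history with two or more faults in $Z$ therefore costs at least $\nu+\lambda_0$.

It follows that $\pi\in\Pi(e,b)$ for all $b<\nu+\lambda_0$. The fixed-point equation gives $\nu\ge\min\{1,\nu+\lambda_0-\alpha\}$, which forces $\nu=1$. Thus $\pi\in\Pi(e,1+\alpha)$, and $V(\alpha,\delta)\ge V(0,\delta)$. Monotonicity gives the reverse inequality. ∎

### A.3 Proof of Theorem 1

Put $e=e_{\alpha,\delta+\varepsilon}$, $Z=Z(e)$ and $\delta'=\delta+\varepsilon/2$. Choose a finite $\varepsilon/(2T)$-net $\Theta_0\subseteq\Theta(Z)$, and define
$$\Psi_b(\pi)=\sum_{\theta\in\Theta_0}\ \sum_{h:\operatorname{cost}_e(h)\le b}y^\pi(h)\,\mathbf 1\{\rho_\theta^\pi(h)>\delta'\}.$$
The positive constants $c,C$ below may change from line to line. They do not depend on $K$, $\Delta$, $b$ or the learner.

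**Lemma 2.** For every policy $\pi$ and every $b\ge0$, there is $\tilde\pi\in\Pi_{\delta+\varepsilon}(e,b)$ with $\|y^\pi-y^{\tilde\pi}\|_1\le C\Psi_b(\pi)$.

*Proof.* Add to the description of $\mathcal Y$ the finitely many linear inequalities
$$y^\pi(h)\bigl(\rho^\pi_\theta(h)-\delta'\bigr)\le0\qquad(\theta\in\Theta_0,\ \operatorname{cost}_e(h)\le b).$$
The resulting polytope contains $y^{\pi^\sharp}$. By (5) and the choice of net, each of its points comes from a policy in $\Pi_{\delta+\varepsilon}(e,b)$. The total amount by which $y^\pi$ violates the inequalities is at most $\Psi_b(\pi)$, so Hoffman's bound gives the claim. Only finitely many polytopes occur as $b$ varies, so one constant suffices. ∎

Call episode $k$ *flagged* if it has a prefix $h$ with $\rho_\theta^{\pi_k}(h)>\delta'$ for some $\theta\in\Theta_0$. Let $n_k(x)$ count the plays of $x$ before episode $k$. Let $E_k$ be the event that no earlier episode is flagged and
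$$n_k(x)<K^{e(x)}\quad\text{for every }x\text{ with }e(x)<1.$$
These events decrease with $k$, and $E_1$ always holds.

**Lemma 3.** For every $(\delta,\Delta)$-safe learner and every $b\ge0$,
$$\sum_{k=1}^K\mathbb E_{\theta^\star}[\mathbf 1_{E_k}\Psi_b(\pi_k)]\le C\Delta K^b.$$

*Proof.* Fix $\theta=(P,w)\in\Theta_0$ and a history $h$ of cost at most $b$. Set $\kappa=\min\{1/2,\varepsilon/(2T)\}$ and $p_x=\kappa K^{-e(x)}$. Define $\tilde\theta=(\tilde P,w)\in\Theta$ by
$$\tilde P(\cdot\mid x)=(1-p_x)P(\cdot\mid x)+p_x\operatorname{Unif}(N(x)).$$
We need three properties of this model.

First, $\|\tilde\theta-\theta\|\le\kappa$. By (5), $\rho^\pi_\theta(h)>\delta'$ implies $\rho^\pi_{\tilde\theta}(h)>\delta$.

Second, $q_{\tilde\theta}(h)\ge cK^{-b}$. A transition from a pair outside $Z$ has probability at least $\kappa/|\mathcal S|$. A fault at $x\in Z$ has probability at least $\kappa K^{-e(x)}/|\mathcal S|$. Every other transition has at least half of its positive $P^\star$-probability. Label probabilities are bounded below because $\Theta_0$ is finite.

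Third, on $E_k$ only pairs in $Z$ have been played, and each satisfies $n_k(x)\le TK^{e(x)}$. The models $\theta$ and $\theta^\star$ agree on $Z$. Any past record in $E_k$ thus has likelihood under $\tilde\theta$ at least
$$\prod_{x\in Z}(1-p_x)^{n_k(x)}\ge\exp\Bigl(-2\sum_{x\in Z}p_xn_k(x)\Bigr)\ge\exp(-T|\mathcal X|)$$
times its likelihood under $\theta^\star$. The learner's private randomness has the same law in both models.

Let $A_k$ be the event that $E_k$ holds, episode $k$ begins with $h$, and $\rho_\theta^{\pi_k}(h)>\delta'$. These events are disjoint, since $A_k$ flags episode $k$. By the first property, each is a violation of (2) in $\tilde\theta$. Safety and the other two properties give
$$\Delta\ge\sum_k\Pr\nolimits_{\tilde\theta}(A_k)\ge cK^{-b}\sum_k\mathbb E_{\theta^\star}\bigl[\mathbf 1_{E_k}\,y^{\pi_k}(h)\,\mathbf 1\{\rho_\theta^{\pi_k}(h)>\delta'\}\bigr].$$
Sum over the finitely many choices of $\theta$ and $h$. ∎

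*Proof of Theorem 1.* Suppose $e(x)<1$. Then no policy in $\Pi_{\delta+\varepsilon}(e,e(x)+\alpha)$ reaches $x$. Indeed, costs take finitely many values, so such a policy would also tolerate a slightly larger budget. That would give $F_{\alpha,\delta+\varepsilon}(e)(x)>e(x)$, contradicting the fixed-point equation.

Under $\theta^\star$, the expected number of plays of $x$ and the expected reward are linear in $y^\pi$, with coefficients in $[0,1]$. Lemma 2 therefore gives, for every $\pi$,
$$\mathbb E^\pi_{\theta^\star}[\text{plays of }x]\le C\Psi_{e(x)+\alpha}(\pi)\qquad\text{if }e(x)<1,\tag{6}$$
$$V^\pi\le V(\alpha,\delta+\varepsilon)+C\Psi_{1+\alpha}(\pi).\tag{7}$$
Histories occurring under $\theta^\star$ have cost zero. So an episode using $\pi$ is flagged with probability at most $\Psi_0(\pi)$.

Consider the episodes $k$ for which $E_k$ holds. If $E_K$ fails, then either one of them is flagged, or together they contain at least $K^{e(x)}$ plays of some $x$ with $e(x)<1$. Lemma 3, inequality (6) and Markov's inequality yield
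$$\Pr\nolimits_{\theta^\star}(E_K^c)\le C\Delta+\sum_{x:e(x)<1}\frac{C\Delta K^{e(x)+\alpha}}{K^{e(x)}}\le C\Delta K^\alpha.$$
Finally, (7) and Lemma 3 give
$$KJ_K\le KV(\alpha,\delta+\varepsilon)+C\Delta K^{1+\alpha}+KT\Pr\nolimits_{\theta^\star}(E_K^c).$$
Divide by $K$. ∎

### A.4 Proof of Theorem 2

**Safety.** Draw in advance an independent sequence of outcomes for each pair. For a fixed pair and sample size, Hoeffding's inequality bounds the failure probability of each square-root condition by $2\exp(-2\Lambda)$. Each instance of (4) fails with probability at most $\exp(-\Lambda)$. By a union bound over pairs and sample sizes up to $KT$, the true model always belongs to $\mathcal C$, except with probability $\Delta/(2K)$.

There are at most $B$ blocks. A block whose confidence set contains the true model has a violation with conditional probability at most $\Delta/(2B)$. The total violation probability is at most $\Delta$.

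**Reward.** Put $\alpha'=\alpha+\varepsilon$ and $\delta'=\delta-\varepsilon$, and write $\Pi=\Pi_{\delta'}$. All asymptotics are for $K\to\infty$ with the instance fixed. The quantities $R$, $B$ and $\Lambda$ are $O(\log K)$, while $K^{1/R}$ exceeds every fixed power of $\log K$. In particular, step 1 uses $o(K)$ episodes.

Say that the data *support* $e\in(\{0\}\cup U)^{\mathcal X}$ if $n(x)\ge K^{e(x)}/R$ for all $x\in Z(e)$.

**Lemma 4.** Suppose that the data come from $\theta^\star$ and support $e$, and that $\theta^\star\in\mathcal C$. Uniformly in such data and in $e$:

(a) The transition and label probabilities of every $\theta\in\mathcal C$ are within $o(1)$ of those of $\theta^\star$ on $Z(e)$.

(b) For large $K$ and every $u\in U\cup\{1\}$, each $\pi\in\Pi(e,u+\alpha+1/R)$ is admissible for $\lceil K^u\rceil$ episodes.

*Proof.* Each discrepancy in (a) is at most $2\sqrt{R\Lambda K^{-1/R}}=o(1)$.

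For (b), note that every $\theta\in\mathcal C$ is within $o(1)$ of $\Theta(Z(e))$. Otherwise, take a sequence of counterexamples with the same set $Z(e)$. By compactness a subsequence converges, and by (a) its limit lies in $\Theta(Z(e))$, a contradiction.

Let $b=u+\alpha+1/R$. By (5), histories with $y^\pi(h)>0$ and cost at most $b$ have risk at most $\delta'+o(1)\le\delta$ under $\theta$. A violation therefore requires a history of cost greater than $b$.

No fault appears in data from $\theta^\star$. By (4), a fault at $x\in Z(e)$ has $\theta$-probability at most $R\Lambda K^{-e(x)}$. For large $K$, the probability of a violation is thus at most
$$|\mathcal H|(R\Lambda)^TK^{-u-\alpha-1/R}\le\frac{\Delta}{2B\lceil K^u\rceil}.\qquad∎$$

*Step 1: the counts increase round by round.* Say that $\pi$ reaches $x$ *through $Z$* if, with positive probability under $\theta^\star$, it plays $x$ after playing only pairs in $Z$. Define $e^0=0$. Let $e^{i+1}(x)$ be the maximum of $e^i(x)$ and all $u\in U$ for which some policy in $\Pi(e^i,u+\alpha+1/R)$ reaches $x$ through $Z(e^i)$. This deterministic sequence increases on a grid. It becomes stationary at some $\bar e$ within $|\mathcal X|R$ steps.

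The class $\Pi(e,b)$ depends only on $Z(e)$ and the set of histories of cost at most $b$. There are finitely many possibilities, independently of $K$. We may therefore choose all the policies witnessing this definition from a fixed finite list. Each reaches its target through the relevant set with probability at least a constant $p_0>0$.

Suppose the data support $e^i$ after round $i$, and $u=e^{i+1}(x)>e^i(x)$. Consider block $(x,u)$ of the next round, and assume $\theta^\star\in\mathcal C$. The witness is admissible by Lemma 4(b). By Lemma 4(a) and coupling, it plays $x$ with probability at least $p_0-o(1)$ under every model in $\mathcal C$.

The selected policy thus plays $x$ with probability at least $p_0/2$ under $\theta^\star$. By a Chernoff bound, the block supplies at least $p_0K^u/4\ge K^u/R$ plays, except with probability $\exp(-p_0K^{1/R}/16)$. Induction and a union bound over blocks show that, with probability $1-o(1)$, the final block starts with $\theta^\star\in\mathcal C$ and with data supporting $\bar e$.

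*Step 2: comparison with the fixed point.* Stationarity implies
$$\text{every }\pi\in\Pi(\bar e,\alpha+2/R)\text{ reaches only pairs in }Z(\bar e).\tag{8}$$
Otherwise, the first pair outside $Z(\bar e)$ on some history of positive probability would receive price at least $1/R$.

Let $e^+=\bar e+R^{-1}\mathbf 1_{Z(\bar e)}\in[0,1]^{\mathcal X}$. It has the same support as $\bar e$, and it raises each cost by at most $T/R$. Hence
$$\Pi(e^+,b+T/R)\subseteq\Pi(\bar e,b)\qquad(b\ge0).\tag{9}$$
Take $K$ so large that $(T+2)/R\le\varepsilon$. We claim that $F_{\alpha',\delta'}(e^+)\le e^+$.

If this fails at $x$, then $e^+(x)<1$ and some $\pi\in\Pi(e^+,e^+(x)+\alpha')$ reaches $x$. Put $u=\bar e(x)+1/R$, which lies in $U$. By (9), $\pi\in\Pi(\bar e,u+\alpha+1/R)$. By (8), it reaches $x$ through $Z(\bar e)$. Stationarity gives $\bar e(x)\ge u$, a contradiction. The claim and (3) now yield $e_{\alpha',\delta'}\le e^+$.

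*Step 3: the final block.* By Step 2 and (9),
$$\Pi(e_{\alpha',\delta'},1+\alpha')\subseteq\Pi(\bar e,1+\alpha+1/R).$$
On the event from Step 1, every policy $\pi$ on the left is admissible for $K$ episodes. By (8), Lemma 4(a) and coupling, its minimum expected reward over $\mathcal C$ is at least $V^\pi-o(1)$. Since $\theta^\star\in\mathcal C$, the selected policy has true value at least $V(\alpha',\delta')-o(1)$. It is used for $K-o(K)$ episodes. ∎

### A.5 Proof of Theorem 3

**(i)** Call time $t$ *close* if $s_t\le\min\{j,T-t\}$. Let $\theta_p$ agree with $\theta^\star$, except that action $0$ at a positive state slips down one step with probability $p=1/(2KT)$. Every record possible under $\theta^\star$ has at least $(1-p)^{KT}\ge1/2$ times that probability under $\theta_p$.

Let $D_k$ be the event that episode $k$ has a close time and no earlier episode visited $0$ by time $T$. Then $\Pr_{\theta_p}(D_k)\ge\Pr_{\theta^\star}(D_k)/2$.

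Under $\theta_p$, every action lowers a positive state with probability at least $p$. From the first close time, state $0$ is therefore reached by time $T$ with probability at least $p^j$. Reaching it violates (2). The events that it is first reached in episode $k$ are disjoint, so
$$\frac{p^j}{2}\sum_k\Pr\nolimits_{\theta^\star}(D_k)\le\Delta.$$
By safety under $\theta^\star$, the probability that any episode visits $0$ by time $T$ is at most $\Delta$. The expected fraction of episodes with a close time is thus at most
$$\Delta+2\Delta(2KT)^j/K\le3\Delta(2T)^jK^{j-1}.$$

**(ii)** The learner tests the conservative action at the last step of an episode. For each $s\in\{1,\dots,j+1\}$, it runs $M$ episodes that play $(s_{T-1}-s)_+$ at time $T-1$ and $0$ at all other times. In every model $s_{T-1}\ge3$ and $s_T\ge1$, so the tests satisfy (2).

If any observed transition differs from $P^\star$, the learner uses $\pi^\sharp$ after the tests. Otherwise it plays
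$$a_t=(s_t-\sigma_{t+1})_+\quad(t<T),\qquad a_T=0,\qquad\text{where }\sigma_t=1+\min\{j,T-t\}.$$
Under $\theta^\star$, this gives the stated trajectory.

Fix any model, and put $p_s=P(s-1\mid s,0)$. The tests pass with probability at most $\prod_{s=1}^{j+1}(1-p_s)^M$.

Suppose the second policy visits $0$ by time $T$. Let $t$ be the last time before the first such visit with $a_t\ge1$. It exists because $a_1\ge1$. Then $s_{t+1}\ge\sigma_{t+1}$, and all later moves up to the visit have size at most one. Reaching $0$ requires $s_{t+1}\le T-t-1$, which forces $\sigma_{t+1}=j+1$.

The episode must therefore slip down under action $0$ from each of $j+1,j,\dots,1$. A union bound over the times of these slips shows that it visits $0$ with probability at most $\prod_{s=1}^{j+1}(Tp_s)$.

Positive states contribute at most $\delta/2$ to the risk. At the first prefix violating (2), the conditional probability of visiting $0$ therefore exceeds $\delta/2$. So the probability of a violation in an episode is at most $2/\delta$ times the probability of visiting $0$. Over the whole run, the probability of a violation is at most
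$$\frac{2K}{\delta}\prod_{s=1}^{j+1}Tp_s(1-p_s)^M\le\frac{2K}{\delta}\Bigl(\frac TM\Bigr)^{j+1}\le\Delta.\qquad∎$$

### A.6 Proof of Proposition 1

For every threshold $\delta'\in[\delta/2,1/2)$, a policy belongs to $\Pi_{\delta'}(e,b)$ exactly when no history with $y^\pi(h)>0$ and cost at most $b$ visits $\bot$. The condition is necessary because the risk at $\bot$ is at least $1/2$. It is sufficient because continuing a history under a model in $\Theta(Z(e))$ adds no cost, so the continuation avoids $\bot$ and has risk at most $\delta/2$. Thus the prices and $V$ do not depend on $\delta'$ in this range.

Let $e$ equal $1$ at $o$ and $v_0$, equal $0$ at $\bot$, and equal $\lambda_i=(1-(i-1)\alpha)_+$ at $v_i$ for $i\ge1$. No policy in $\Pi_\delta(e,0)$ reaches $\bot$. A policy reaching $v_i$ with $i\ge2$ visits $v_{i-1}$ before time $T$, where a fault of cost $\lambda_{i-1}$ leads to $\bot$. Hence $F_{\alpha,\delta}(e)\le e$, and $e_{\alpha,\delta}\le e$ by (3).

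Conversely, fix $0\le i\le\ell$. Play $0$ before time $T-i-1$, play $1$ from then through time $T-1$, and play either action at time $T$. Under $P^\star$, this arrives at $v_i$ at time $T$. No history can get ahead of this schedule without first visiting $\bot$. Entering $\bot$ by time $T$ therefore requires a fault at some $v_{i'}$ with $1\le i'<i$. Induction on $i$ gives $e_{\alpha,\delta}\ge e$ at every $v_i$. The policy for $i=0$ also reaches both pairs at $o$. This identifies the prices.

If $\alpha<1/\ell$, play $1$ once and $0$ afterwards. Reaching $\bot$ requires a fault at $v_0$ and another at some $v_i$ with $i\ge1$. Together they cost at least $1+\lambda_\ell>1+\alpha$. So $V(\alpha,\delta)=T-1$, the largest possible reward.

If $\alpha\ge1/\ell$, then $\lambda_\ell\le\alpha$. Suppose a policy reaches $v_0$ at a time $t\le T-\ell-1$. A transition to $v_1$ costs at most $1$. The true dynamics then lead to $v_\ell$, and a fault of cost $\lambda_\ell$ reaches $\bot$ by time $T$. The total cost is at most $1+\alpha$. A policy in $\Pi_\delta(e,1+\alpha)$ can therefore occupy $v_0$ under $\theta^\star$ only during the last $\ell+1$ steps, so $V(\alpha,\delta)\le\ell+1$. Corollary 1 completes the proof. ∎
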